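\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\refine}{\textsc{Refine}}

\title{Socially Fair Coresets for Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
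Socially fair $(k,z)$ clustering asks for $k$ centers that minimize the largest average cost among $\ell$ groups. The known coresets for this objective summarize every group, so their size is linear in $\ell$. We determine when the dependence on $\ell$ can be removed, and at what size.
In $\R^d$ we construct $(1+\eps)$-coresets of size $(1/\eps)^{O(kd)}$, which is optimal up to the constant in the exponent. In Euclidean spaces of unbounded dimension, a bounded number of groups suffices for every distortion above $\sqrt2$ and for no distortion below it. In general metrics the threshold is $3$. For a larger distortion $\alpha$, the number of groups needed is exponential in $k/\alpha^{2z}$, up to logarithmic terms in the exponent. In particular, $O(k)$ groups give distortion $O(k^{1/(2z)})$, and no summary of size polynomial in $k$ does asymptotically better. We also give upper and lower bounds for linear subspace clustering.
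\end{abstract}

\section{Introduction}

Clustering describes a set of data points by $k$ representatives. These are points in center-based clustering and low-dimensional subspaces in subspace clustering. When the data comes from several demographic groups, representatives that are good on average can be poor for one of the groups. Socially fair clustering \cite{GSV21,ABV21} therefore charges a solution the cost of the group that it serves worst.

\begin{definition}[\textbf{socially fair $(k,z)$ clustering}]
Let $X$ be a finite subset of a metric space $(M,\dist)$ and let $z\ge1$. Each group $j\in[\ell]$ is given by a weight function $w_j:X\to\R_{\ge0}$ with nonempty support $X_j$, and $X=\bigcup_jX_j$. A \emph{query} is a tuple $C=(c_1,\dots,c_k)\in M^k$. Its cost for group $j$ and its socially fair cost are
\[
\cost_j(C):=\Big(\sum_{x\in X}w_j(x)\dist(x,C)^z\Big)^{1/z},\qquad F(C):=\max_{j\in[\ell]}\cost_j(C),
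\]
where $\dist(x,C):=\min_i\dist(x,c_i)$.
\end{definition}

The usual setting has disjoint groups and uniform weights $w_j(x)=1/|X_j|$, and our lower bounds hold there. Our center-based upper bounds allow arbitrary weights and overlaps.

\begin{definition}[\textbf{socially fair $(q,k,z)$ linear subspace clustering}]
Here $X\subset\R^d$ and a query is a tuple $V=(V_1,\dots,V_k)$ of $q$-dimensional linear subspaces. The costs $\cost_j(V)$ and $F(V)$ are defined as above, with $\dist(x,V):=\min_i\dist(x,V_i)$.
\end{definition}

The number of groups can be very large. It is exponential in the number of attributes when groups are defined by combinations of attributes, and it is the number of demand scenarios in robust facility location \cite{AGGN10}. Singleton groups give $k$-center. With enough weighted groups, the case $z=1$ approximates every monotone norm of the distances.

\paragraph{Coresets for Clustering.}
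A strong coreset is a small weighted subset of the data that preserves the cost of every query. For one group and fixed $z$, there are $(1+\eps)$-coresets of size $\poly(k/\eps)$ in Euclidean spaces and of size $\poly(k/\eps)\log|M|$ in finite metrics, computable in randomized polynomial time \cite{FL11,HV20,CSS21}. See \cite{HHLX26} for recent sharp bounds. Coresets are also known when fairness is a constraint on the composition of the clusters \cite{HJV19,PSSW26}. That model keeps a sum objective and differs from ours.

For $k$-center, $O(k/\eps^d)$ points suffice in fixed dimension \cite{AP02}, and a bounded number suffices in minor-free graphs \cite{BP25}. For $1$-center in high dimension, the best distortion of a bounded-size coreset is $\sqrt2$ \cite{AS15}. For ordered $k$-median, the coreset of \cite{BJKW19} has size $O_{\eps,d}(k^2\log^2|X|)$.

\paragraph{Socially Fair Clustering.}
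The problem has a polynomial-time $O(\log\ell/\log\log\ell)$ approximation \cite{MV21} and constant-factor approximations in time exponential in $k$ \cite{GJ23}. Gorantla, Gowda, Deshpande and Louis \cite{GGDL22} gave the first coresets for it, by taking the union of one coreset per group. The size of this union is linear in $\ell$. Abbasi et al.\ \cite{ABB23} later obtained approximation schemes for any number of groups, and for all monotone norms, by a method that avoids coresets. Their algorithm finds one good solution and does not summarize the data.

We know of no earlier coreset for socially fair clustering of size sublinear in $\ell$, even on the line. The difficulty is that a maximum cannot be estimated by sampling groups. A single group may be the only one that a query treats badly.

\paragraph{Our Contributions.}
We determine how many groups must be kept in order to estimate $F(C)$ within a factor $\alpha$ for every query $C$. Table~\ref{tab} lists the bounds. Throughout, $z$ is fixed and hidden constants may depend on it.

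\begin{itemize}[leftmargin=*]
\item We give a framework that selects a set of groups whose size is independent of $\ell$, of $|X|$ and of the weights (Theorem~\ref{thm:framework}). It starts from a Helly-type statement: if every $8k$ groups can be served by $k$ centers at cost $1$, then all groups can be served by $O(k)$ centers at cost $O(1)$ (Theorem~\ref{thm:anchor}).
\item In $\R^d$ the framework gives $(1+\eps)$-coresets with $(1/\eps)^{O(kd)}$ points (Theorem~\ref{thm:fixed}). The same holds for every monotone norm objective (Corollary~\ref{cor:norm}).
\item It gives distortion $\sqrt2+\eps$ with no dependence on the dimension, $3+\eps$ in every metric, and $1+\eps$ in planar and minor-free graphs (Theorems~\ref{thm:euclid}, \ref{thm:metric} and~\ref{thm:scatter}).
\item We find the trade-off between size and larger distortions. At one end, $O(k)$ groups, found in polynomial time, give distortion $O(k^{1/(2z)})$ (Theorem~\ref{thm:tradeoff}).
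\item The exponent $kd$, the thresholds $\sqrt2$ and $3$, and the distortion $k^{1/(2z)}$ are optimal. The lower bounds apply to arbitrary data structures (Theorem~\ref{thm:lower}).
\item For linear subspace clustering, a bounded number of groups suffices when $q=1$, but not when $q=k=2$. On the grid $\{-\Delta,\dots,\Delta\}^d$, a number of groups polylogarithmic in $\Delta$ suffices for fixed $k$, $d$ and $\eps$ (Theorem~\ref{thm:subspace}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case number of groups that must be kept. Where $\alpha$ is fixed, hidden constants depend on it. The lower bounds in the third, fifth and sixth rows hold on the real line.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Space}&\textbf{Distortion}&\textbf{Sufficient}&\textbf{Necessary}\\\hline
$\R^d$, $d\ge2$&$1+\eps$, $\eps$ small&$(1/\eps)^{O(kd)}$&$(1/\eps)^{\Omega(kd)}$\\
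$\R^d$, $d$ large&fixed $\alpha\in(1,\sqrt2)$&$2^{O(kd)}$&$2^{\Omega(kd)}$\\
$\R^d$, any $d$&fixed $\alpha>\sqrt2$&$(2k)^{O(k)}$&$2^{\Omega(k)}$\\\hline
any metric&$\alpha<3$&$\ell$&$\ell$\\
any metric&fixed $\alpha>3$&$2^{O(k)}$&$2^{\Omega(k)}$\\
any metric&$\alpha\ge4$&$O(k)\cdot2^{O(k\log\alpha/\alpha^{2z})}$&$\max\{k,2^{\Omega(k/\alpha^{2z})}\}$\\\hline
\end{tabular}
\end{table}

\section{Framework}\label{sec:framework}

We separate the choice of groups from the compression of each chosen group.

\begin{definition}[\textbf{strong coreset}]
An \emph{$\alpha$-coreset} consists of reweighted subsets $S_j\subseteq X_j$, possibly empty, whose socially fair cost lies in $[F(C)/\alpha,F(C)]$ for every query $C$. Its size is $\sum_j|S_j|$ and its distortion is $\alpha$.
\end{definition}

\begin{definition}[\textbf{panel}]
For $J\subseteq[\ell]$ let $F_J(C):=\max_{j\in J}\cost_j(C)$. We call $J$ an \emph{$\alpha$-panel} if $F_J(C)\ge F(C)/\alpha$ for every query $C$.
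\end{definition}

As in \cite{GGDL22}, replacing each group of an $\alpha$-panel by its own $(1+\eps)$-coreset gives an $\alpha(1+\eps)$-coreset. This costs $\poly(k/\eps)$ points per group in Euclidean spaces, and a further factor $\log|M|$ in finite metrics. So it suffices to find small panels.

For a function $f$ on $X$ we write $\|f\|_j:=(\sum_xw_j(x)|f(x)|^z)^{1/z}$ and $\|f\|:=\max_j\|f\|_j$. We write $F(A):=\|\dist(\cdot,A)\|$ for a set $A$ of any size. In running times we ignore the rounding of distances and roots to rationals. Randomized algorithms succeed with probability at least $2/3$.

Our first result finds a solution with $O(k)$ centers together with $O(k)$ groups that certify its quality.

\begin{theorem}[anchors]\label{thm:anchor}
In polynomial time one can find $A\subseteq X$ with $|A|\le256k$ and $J_0\subseteq[\ell]$ with $|J_0|\le8k$ such that $F(A)\le64\,F_{J_0}(C)$ for every query $C$.
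\end{theorem}

The set $A$ comes from the filtering method of \cite{LV92}, which was applied to fair clustering in \cite{ABV21,MV21}. The new part is $J_0$.

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Let $K=128k$. Consider variables $y_c$ and $u_{xc}$ for $x,c\in X$, subject to
\[
\sum_cy_c\le K,\qquad \sum_cu_{xc}=1,\qquad 0\le u_{xc}\le y_c.
\]
Put $D_x=\sum_cu_{xc}\dist(x,c)^z$. Let $T$ be the minimum of $\max_j\sum_xw_j(x)D_x$, and fix an optimal solution.

\emph{The centers.} Let $R_x=(2D_x)^{1/z}$. By Markov's inequality the closed ball $B(x,R_x)\cap X$ has $y$-mass at least $1/2$. Scan the points in increasing order of $R_x$, and add $x$ to $A$ if its ball is disjoint from those of the points added earlier. Then $|A|\le2K$ and $\dist(x,A)\le2R_x$ for all $x$. Hence $F(A)^z\le2^{z+1}T$. If $T=0$ we are done, so assume $T>0$.

\emph{The dual.} By the minimax theorem there is a convex combination $w=\sum_j\lambda_jw_j$ such that $T$ is also the minimum of $\sum_xw(x)D_x$. The assignment constraints of points with $w(x)=0$ do not affect this minimum. Linear programming duality now gives numbers $r_x\ge0$ and $f\ge0$ with
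\[
W:=\sum_xw(x)r_x^z=T+Kf,\qquad \sum_xw(x)\big(r_x^z-\dist(x,c)^z\big)_+\le f\quad\forall c\in X.
\]
Let $\mu(x)=w(x)r_x^z/W$. For each $c\in X$, the set $\{x:\dist(x,c)\le r_x/2\}$ has $\mu$-mass at most $2f/W\le2/K$. Say that $x$ and $x'$ \emph{collide} if $\dist(x,x')\le\max(r_x,r_{x'})/2$. Two independent samples from $\mu$ collide with probability at most $4/K$.

\emph{The groups.} Let $W_j=\sum_xw_j(x)r_x^z$, and let $\mu_j(x)=w_j(x)r_x^z/W_j$ when $W_j>0$. Then $\mu$ is the mixture of the $\mu_j$ with coefficients $\lambda_jW_j/W$. The groups with $W_j<W/2$ have total coefficient at most $1/2$. Draw $8k$ groups independently from the remaining ones, in proportion to their coefficients. Let $J_0$ be the groups drawn, and let $\bar\mu$ be the average of $\mu_j$ over the $8k$ draws.

For one draw, the expectation of $\mu_j$ is at most $2\mu$ pointwise. Two samples from $\bar\mu$ use the same draw with probability $1/(8k)$. So the expected collision probability of $\bar\mu$ is at most $1/(8k)+16/K=1/(4k)$. We fix draws that meet this bound, by the method of conditional expectations.

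Let $C$ be a query. Let $P_i$ be the set of points $x$ whose nearest center is $c_i$ and that have $\dist(x,c_i)\le r_x/4$. Any two points of $P_i$ collide, so $\sum_i\bar\mu(P_i)^2\le1/(4k)$. By Cauchy--Schwarz, $\sum_i\bar\mu(P_i)\le1/2$. Thus some $j\in J_0$ has $\mu_j$-mass at least $1/2$ outside $\bigcup_iP_i$, and
\[
\cost_j(C)^z\ge4^{-z}W_j/2\ge4^{-z-1}T.
\]
It follows that $F(A)\le8^{1+1/z}\cost_j(C)\le64\cost_j(C)$.
\end{proof}

From now on let $L:=F(A)$ and $m:=|A|$, so that $L\le64F(C)$ for every query. Move each point to its nearest anchor in $A$, and let $v_j\in\R_{\ge0}^A$ record the weight that group $j$ sends to each anchor. For a query $C$ let $y_C:=(\dist(a,C)^z)_{a\in A}$. Minkowski's inequality gives
\begin{equation}\label{eq:move}
\big|\ip{v_j}{y_C}^{1/z}-\cost_j(C)\big|\le L.
\end{equation}
This is accurate when $F(C)$ is much larger than $L$. For the other queries it gives a rough upper bound on the distances, taken from a short list.

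\begin{lemma}\label{lem:start}
Let $\eps\in(0,1/10]$. There are a set $J_1$ of groups and a family $\cS$ of positive $1$-Lipschitz functions on $M$, both of size $(1/\eps)^{O(k)}$, with the following property. Every query $C$ either has $F_{J_1}(C)\ge(1-3\eps)F(C)$ or belongs, for some $s\in\cS$, to
\[
\cC_s:=\{C:\ \dist(\cdot,C)\le s\ \text{ and }\ \|s\|\le400F(C)\}.
\]
Both can be computed in time polynomial in their size and the input.
\end{lemma}

\begin{proof}
For $y\in\R^A_{\ge0}$ let $\Phi(y)=\max_j\ip{v_j}{y}$. We first find a positive vector $p$ with
\begin{equation}\label{eq:loz}
\Phi(p)\le1,\qquad \sum_ay_a/p_a\le2m\,\Phi(y)\quad\forall y\ge0.
\end{equation}
This is Lozanovskii's normalization \cite{Loz69}, up to a factor $2$. Start from $p_a=1/(m\Phi(e_a))$, where $e_a$ is the unit vector of $a$. Suppose a vertex $y$ of $\{y\ge0:\Phi(y)\le1\}$ has $\sum_ay_a/p_a>2m$. Replace $p$ by $(1-\theta)p+\theta y$ with $\theta=1/(4m)$. This keeps $\Phi(p)\le1$ and multiplies $\prod_ap_a$ by at least $(1-\theta)^m(1+2m\theta)\ge9/8$. Since $p_a\le1/\Phi(e_a)$ always holds, the process stops after $O(m\log m)$ steps.

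Consider the vectors $\tilde y=(\eps n_ap_a)_a$ with integers $n_a\ge0$ and $\sum_an_a\le2m/\eps$. There are at most $(e(1+2/\eps))^m$ of them. For each one, put into $J_1$ a group that maximizes $\ip{v_j}{\tilde y}$.

Suppose $L\le\eps F(C)$ and, without loss of generality, $F(C)>0$. By \eqref{eq:move}, $\Phi(y_C)^{1/z}\ge F(C)-L>0$. Round each coordinate of $y=y_C/\Phi(y_C)$ down to a multiple of $\eps p_a$. By \eqref{eq:loz} the result $\tilde y$ is one of the vectors above, and $\Phi(\tilde y)\ge1-\eps$. Its group $j$ has $\ip{v_j}{y}\ge1-\eps$. By \eqref{eq:move},
\[
\cost_j(C)\ge(1-\eps)(F(C)-L)-L\ge(1-3\eps)F(C).
\]

Suppose instead that $L>\eps F(C)$. Let $R$ be the least number of the form $2^iL$ with $R\ge F(C)+L$. It takes $O(\log(1/\eps))$ possible values, and it satisfies $R\le130F(C)$ and $\Phi(y_C)\le R^z$. Define
\[
n_a=\Big\lfloor\frac{\dist(a,C)^z}{R^zp_a}\Big\rfloor+1,\qquad \rho_a=R(n_ap_a)^{1/z},\qquad s(x)=\min_{a\in A}\big(\dist(x,a)+\rho_a\big).
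\]
By \eqref{eq:loz} we have $\sum_an_a\le3m$, which leaves at most $8^m$ choices for $(n_a)$. Let $\cS$ contain the function $s$ for every such choice and every $R$. Since $\rho_a>\dist(a,C)$, the function $s$ is positive and dominates $\dist(\cdot,C)$. Finally $\Phi((\rho_a^z)_a)\le\Phi(y_C)+R^z\Phi(p)\le2R^z$, so $\|s\|\le L+2R\le324F(C)$.
\end{proof}

\paragraph{Overview of the framework.}
Fix $s\in\cS$. We maintain an upper bound $U$ on the distances to an unknown query $C\in\cC_s$, starting from $U=s$. The group with the largest value of $\|U\|_j$ has $\|U\|_j\ge F(C)$. If this group nevertheless has a small cost under $C$, then $U$ overestimates the distance on a noticeable part of the group. We sample a point of the group and ask an oracle, called \refine, to improve $U$. The geometry of $M$ bounds the number of improvements. Starting from rough upper bounds and sampling a poorly served point are ideas from the approximation scheme of \cite{ABB23}. Keeping one group per node of a search tree follows the construction of representative families \cite{Mon85}.

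Let $\eta:=\eps/1000$, and let $\nu_j$ be the distribution on $X$ proportional to $w_j(x)s(x)^z$.

\begin{definition}[\textbf{implementation of \refine}]\label{def:refine}
Let $\gamma\ge1$ and let $b,h$ be positive integers. A \emph{$(\gamma,b,h)$-implementation} for $s$ is a rooted tree of states. Each state $\sigma$ has a function $U_\sigma$ with $0\le U_\sigma\le s$, and the root has $U=s$. For each $x\in X$, \refine$(\sigma,x)$ is a nonempty list of at most $b$ children of $\sigma$. A point $x$ is \emph{loose} for $C\in\cC_s$ at $\sigma$ if
\[
U_\sigma(x)>\gamma\dist(x,C)+\eta s(x).
\]
Every $C\in\cC_s$ \emph{reaches} the root. If $C$ reaches $\sigma$ and $x$ is loose for $C$ at $\sigma$, then one designated member of \refine$(\sigma,x)$ is \emph{correct} for $C$, and $C$ reaches it too. We require that every state $\sigma$ reached by $C$ has depth at most $h$ and satisfies $U_\sigma\ge\dist(\cdot,C)$ on $X$.
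\end{definition}

\begin{algorithm}[t]
\caption{Framework for selecting a panel}\label{alg}
\begin{algorithmic}[1]
\Require The groups $w_1,\dots,w_\ell$, the numbers $k$, $z$, $\eps$, and a number of walks $N$.
\Ensure A set of groups $J$.
\State Compute $J_1$ and $\cS$ as in Lemma~\ref{lem:start}, and set $J:=J_1$.
\For{each $s\in\cS$ and each of $N$ independent walks}
\State Let $\sigma$ be the root state for $s$.
\For{$i=0,\dots,h$}
\State Let $j$ be the first group that maximizes $\|U_\sigma\|_j$, and add it to $J$.
\State Draw $x\sim\nu_j$, and replace $\sigma$ by a uniformly random member of \refine$(\sigma,x)$.
\EndFor
\EndFor
\State \Return $J$.
\end{algorithmic}
\end{algorithm}

A walk of Algorithm~\ref{alg} \emph{succeeds} for $C$ if it selects a group $j$ at a state that $C$ reaches and where the loose points have $\nu_j$-mass less than $\eta^z$.

\begin{theorem}\label{thm:framework}
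Let $\eps\in(0,1/10]$. Suppose every $s\in\cS$ has a $(\gamma,b,h)$-implementation, and let $B=b/\eta^z$.
\begin{enumerate}[label=(\roman*)]
\item There is a $\gamma(1+5\eps)$-panel of size $(1/\eps)^{O(k)}B^h$.
\item A walk started from $s$ succeeds for a given $C\in\cC_s$ with probability at least $B^{-h}$. If for all $s$ and all $C\in\cC_s$ some walk succeeds, then Algorithm~\ref{alg} returns a $\gamma(1+5\eps)$-panel.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
Say that $j$ \emph{witnesses} $C$ if $\gamma\cost_j(C)\ge(1-\eps)F(C)$. We have $1/(1-3\eps)\le1+5\eps$. So by Lemma~\ref{lem:start}, any set that contains $J_1$ and a witness for each query in $\bigcup_s\cC_s$ is a $\gamma(1+5\eps)$-panel. Both parts rest on the following claim.

\emph{Claim.} Let $C\in\cC_s$. Suppose $\|U_\sigma\|_j\ge(1-\eta)F(C)$, and the set $Y$ of points loose for $C$ at $\sigma$ has $\nu_j(Y)<\eta^z$. Then $j$ witnesses $C$.

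Indeed, $U_\sigma\le\gamma\dist(\cdot,C)+\eta s+s\mathbf 1_Y$ pointwise, and $\|s\mathbf 1_Y\|_j\le\eta\|s\|_j$. Hence
\[
(1-\eta)F(C)\le\gamma\cost_j(C)+2\eta\|s\|\le\gamma\cost_j(C)+800\eta F(C),
\]
which proves the claim.

\emph{Part (ii).} At a state reached by $C$, the selected group has $\|U_\sigma\|_j\ge F(C)$. By the claim, a successful walk therefore adds a witness. If the walk does not succeed at such a state, then with probability at least $\eta^z/b$ it draws a loose point and moves to the correct child. A reached state of depth $h$ has no loose point. So the walk succeeds with probability at least $B^{-h}$.

\emph{Part (i).} A union bound over the queries would introduce a dependence on $M$. We avoid it by a counting argument like that of the sunflower lemma \cite{ER60}. Fix $s$, and note that $F\le\|s\|$ on $\cC_s$. Build a sequence $(C_1,j_1),(C_2,j_2),\dots$ as follows. Among the queries in $\cC_s$ not witnessed by $j_1,\dots,j_{t-1}$, choose $C_t$ with $F(C_t)$ at least $1-\eta$ times the supremum of $F$ on these queries. Let $j_t$ be a group with $\cost_{j_t}(C_t)=F(C_t)$. It witnesses $C_t$, so the groups $j_t$ are distinct and the process stops. We show that it stops within $2B^h$ steps.

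Let $I(\sigma)$ be the set of indices $u$ such that $C_u$ reaches $\sigma$. Suppose $|I(\sigma)|\ge2$, and let $t$ be its least element. For any other $u\in I(\sigma)$,
\[
\|U_\sigma\|_{j_t}\ge\cost_{j_t}(C_t)=F(C_t)\ge(1-\eta)F(C_u).
\]
But $j_t$ does not witness $C_u$. By the claim, the points loose for $C_u$ at $\sigma$ have $\nu_{j_t}$-mass at least $\eta^z$. By averaging, a single point $x$ is loose for at least $\eta^z(|I(\sigma)|-1)$ of these queries. So some $\sigma'$ in \refine$(\sigma,x)$ has $|I(\sigma')|\ge(|I(\sigma)|-1)/B$.

No query reaches depth $h+1$. By induction on the depth, from the bottom up, the root has $|I|\le1+B+\dots+B^h\le2B^h$. Every query reaches the root, so this bounds the length of the sequence. The panel consists of $J_1$ and the groups $j_t$ for all $s\in\cS$.
\end{proof}

\section{Implementation of \refine}\label{sec:refine}

In this section $\eps\in(0,1/10]$, and we rescale $\eps$ by a constant factor without comment. In the first three implementations a state holds a list of balls $B(o,\rho)$, empty at the root, and
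\[
U(y):=\min\Big\{s(y),\ \min_{(o,\rho)}\big(\dist(y,o)+\rho\big)\Big\},\qquad y\in M.
\]
This function is $1$-Lipschitz. It dominates $\dist(\cdot,C)$ whenever every ball contains a center of $C$.

For a query $C\in\cC_s$ and a point $x$, we write $c$ for the first center of $C$ nearest to $x$, and $\delta:=\dist(x,c)$. A move at $x$ is \emph{charged} to $c$. Since $s$ is $1$-Lipschitz and dominates $\dist(\cdot,C)$,
\begin{equation}\label{eq:lip}
\delta\le s(x)\qquad\text{and}\qquad s(x)-\delta\le s(c)\le2s(x).
\end{equation}

\paragraph{Fixed Dimension.}

\begin{theorem}\label{thm:fixed}
Every instance in $\R^d$ has a $(1+\eps)$-panel and a $(1+\eps)$-coreset of size $(1/\eps)^{O(kd)}$. They can be computed in randomized time polynomial in this bound and the input.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $\gamma=1$. Cover $B(x,s(x))$ by $b=(O(\eta^{-2}))^d$ balls of radius $\eta^2s(x)/4$. Each member of \refine$(\sigma,x)$ adds one of them to the list. The correct member adds the first ball that contains $c$.

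If $x$ is loose, then $s(c)\ge s(x)-\delta\ge U(x)-\delta>\eta s(x)$. From the correct move onward, $U(c)\le\eta^2s(x)/2\le\eta s(c)/2$. By \eqref{eq:lip}, any point $x'$ with nearest center $c$ then has
\[
U(x')\le\dist(x',c)+U(c)\le\dist(x',c)+\eta s(x'),
\]
so it is not loose. Thus each center is charged at most once, and $h=k$. Theorem~\ref{thm:framework}(i) gives the panel. Compressing its groups gives the coreset.

For the algorithm, first replace every group by a $(1+\eps)$-coreset of size $\poly(k/\eps)$. Walks can then visit only $(k/\eps^d)^{O(k)}$ states. Which walks succeed for $C$ depends only on which points are loose at these states, which centers are nearest to them, and which balls contain those centers. All of this is determined by the signs of $P=(k/\eps^d)^{O(k)}$ quadratic polynomials in the $kd$ coordinates of $C$. By Warren's theorem \cite{War68} there are $(O(P))^{kd}$ sign patterns. By Theorem~\ref{thm:framework}(ii) and a union bound over $\cS$ and the patterns, $N=B^k\poly(k,d,\log(1/\eps))$ walks suffice.
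\end{proof}

\begin{corollary}\label{cor:norm}
Let $X\subset\R^d$ be finite and let $f$ be a monotone norm on $\R^X$. There are $S\subseteq X$ of size $(1/\eps)^{O(kd)}$ and a monotone norm $f'$ on $\R^S$ such that $f'\big((\dist(x,C))_{x\in S}\big)$ is within a factor $1+\eps$ of $f\big((\dist(x,C))_{x\in X}\big)$ for every query $C$.
\end{corollary}

\begin{proof}
On nonnegative vectors, $f$ is a supremum of linear forms with nonnegative coefficients. By compactness, finitely many of these forms approximate $f$ within a factor $1+\eps$. Treat them as groups with $z=1$ and apply Theorem~\ref{thm:fixed}.
\end{proof}

\paragraph{Arbitrary Dimension.}
In high dimension we cannot afford to cover a ball by smaller ones. Instead we move the center of the ball towards the loose point, as in the algorithm of \cite{BC03} for minimum enclosing balls. A factor $\sqrt2$ in the definition of looseness is what makes this move shrink the ball.

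\begin{theorem}\label{thm:euclid}
Every Euclidean instance has a $(\sqrt2+\eps)$-panel and a $(\sqrt2+\eps)$-coreset of size $(k/\eps)^{O(k\eps^{-2}\log(1/\eps))}$. They can be computed in randomized time polynomial in this bound and the input.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Take $\gamma=\sqrt2$ and $\theta=\eta/36$. A state holds at most one ball for each index $i\in[k]$. The list \refine$(\sigma,x)$ has $b=k$ members, one per index. If index $i$ has no ball, the $i$th member gives it the ball $B(x,s(x))$. Otherwise it replaces its ball $B(o,\rho)$ by $B(o',\rho')$, where
\[
o'=(1-\theta)o+\theta x,\qquad \rho'=\sqrt{1-\theta^2}\,\rho.
\]
The correct member is the one for the index of $c$. We show that in every reached state the ball of index $i$ contains $c_i$ and has radius at most $4s(c_i)$.

When the ball is created it contains $c$, by \eqref{eq:lip}. Looseness gives $\delta<s(x)/\sqrt2$, and so $s(c)\ge s(x)-\delta\ge s(x)/4$.

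Now consider a replacement. Put $a=\|x-o\|_2$ and $H=\sqrt{a^2+\rho^2}$. By \eqref{eq:lip} we have $\rho\le8s(x)$ and $a\le\delta+\rho\le9s(x)$, so $\sqrt2H\le18s(x)$. Looseness gives
\begin{equation}\label{eq:loose}
\sqrt2H\ge a+\rho\ge U(x)>\sqrt2\,\delta+\eta s(x).
\end{equation}
Hence $H-\delta\ge\eta H/18=2\theta H$, and therefore $H^2-\delta^2\ge2\theta H^2$. It follows that
\begin{align*}
\|c-o'\|_2^2&=(1-\theta)\|c-o\|_2^2+\theta\delta^2-\theta(1-\theta)a^2\\
&\le\rho^2-\theta(H^2-\delta^2)+\theta^2a^2\le\rho^2-\theta^2H^2\le(1-\theta^2)\rho^2.
\end{align*}
So the new ball contains $c$.

From \eqref{eq:loose} and $a\le\delta+\rho$ we also get $\rho>\eta s(x)/2\ge\eta s(c)/4$ before every replacement. The radius is at most $4s(c)$ when the ball is created, and it shrinks by the factor $\sqrt{1-\theta^2}$ each time. So each center is charged $O(\eta^{-2}\log(1/\eta))$ times, and $h=O(k\eta^{-2}\log(1/\eta))$.

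For the algorithm, first compress every group to $\poly(k/\eps)$ points. Then enumerate all $(k/\eps)^{O(h)}$ possible walks for each $s\in\cS$. By Theorem~\ref{thm:framework}(ii), each query in $\cC_s$ has a successful walk among them.
\end{proof}

\paragraph{General Metrics.}
With $\gamma=3$ there is no need to guess the index of the nearest center. This removes the factor $\log k$ from the exponent.

\begin{theorem}\label{thm:metric}
Every instance in any metric space has a $(3+\eps)$-panel of size $(1/\eps)^{O(k/\eps)}$. If $M$ is finite, one of size $(1/\eps)^{O(k/\eps)}\log|M|$ can be computed in randomized time polynomial in this bound and the input.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Take $\gamma=3$ and $b=\lceil2/\eta\rceil$. For $i\in[b]$, the $i$th member of \refine$(\sigma,x)$ adds the ball $B(x,i\eta s(x)/2)$. The correct member uses the least of these radii that is at least $\delta$.

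Let $x$ be loose. Before the correct move, $U(c)\ge U(x)-\delta>2\delta+\eta s(x)$. After it, $U(c)\le2\delta+\eta s(x)/2$. So $U(c)$ drops by more than $\eta s(x)/2\ge\eta s(c)/4$. It starts at $s(c)$, never increases and stays nonnegative. Hence $h=\lceil4k/\eta\rceil$ suffices, and Theorem~\ref{thm:framework}(i) gives the first statement. For the second, apply Theorem~\ref{thm:framework}(ii) with $N=\lceil B^h\ln(3|\cS||M|^k)\rceil$.
\end{proof}

\paragraph{Planar and Minor-Free Graphs.}
An \emph{$\eps$-scattering} \cite{ABB23} is a sequence of pairs $(y_t,x_t)\in M^2$ such that, for some $r>0$, we have $\dist(y_t,x_t)>(1+\eps)r$ for all $t$, and $\dist(y_u,x_t)\le r$ for all $t<u$. In edge-weighted planar graphs its length is bounded by a function of $\eps$ \cite{ABB23}. The same is true for graphs that exclude a fixed minor \cite{BP25}. The next implementation adapts the request sets of \cite{ABB23}.

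\begin{theorem}\label{thm:scatter}
Suppose that for each $\eps$, every $\eps$-scattering in $M$ has length at most $\lambda(\eps)$. Then every instance in $M$ has a $(1+\eps)$-panel whose size is bounded in terms of $k$, $\eps$ and the function $\lambda$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scatter}]
Take $\gamma=1$. A state holds regions $Z_1,\dots,Z_k\subseteq M$, all equal to $M$ at the root. Let $U(x)=\min\{s(x),\min_i\sup_{y\in Z_i}\dist(x,y)\}$, with $\sup\emptyset=0$. A member of \refine$(\sigma,x)$ picks an index $i$ and a power $r$ of $1+\eta/8$ in $[\eta s(x)/8,2s(x)]$, and intersects $Z_i$ with $B(x,r)$. The correct member picks the index of $c$ and the least such $r\ge\delta$. This keeps $c_i\in Z_i$ for all $i$.

If $x$ is loose, then before the move some $y\in Z_i$ has $\dist(x,y)>\delta+\eta s(x)\ge(1+\eta/8)r$. So the correct moves with the same $i$ and $r$ form an $(\eta/8)$-scattering. Looseness and \eqref{eq:lip} give $s(c)/2\le s(x)\le s(c)/\eta$, so $r$ takes $O(\eta^{-1}\log(1/\eta))$ values for each $i$. Thus $b=O(k\eta^{-1}\log(1/\eta))$ and $h=O(k\lambda(\eta/8)\eta^{-1}\log(1/\eta))$, and Theorem~\ref{thm:framework}(i) applies.
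\end{proof}

\section{Polynomial-Size Coresets for Socially Fair Clustering}\label{sec:tradeoff}

The panels above have size exponential in $k$, which is unavoidable at constant distortion. We now show how the size falls as the distortion grows.

\begin{theorem}\label{thm:tradeoff}
For every instance in any metric space and every integer $t\in[1,k]$, there is a panel with
\[
\text{size at most }\ 8k+2(700k/t)^t\qquad\text{and distortion at most }\ 129\big(53\sqrt{k/t}\big)^{1/z}.
\]
It can be computed in time polynomial in this size bound and the input. Consequently, for every $\alpha\ge4$ there is an $\alpha$-panel of size $O(k)\cdot2^{O(k\log\alpha/\alpha^{2z})}$.
\end{theorem}

The case $t=1$ gives $O(k)$ groups and distortion $O(k^{1/(2z)})$. In Euclidean spaces this is a coreset with $\poly(k)$ points. The proof combines Theorem~\ref{thm:anchor} with the tensor power method of Barvinok \cite{Bar14} and a local search for volumetric spanners, as in \cite{BMV23}.

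\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $u_j=v_j^{\otimes t}$. We work in the span of these symmetric tensors. Since $m\le256k$, its dimension is
\[
D\le\binom{m+t-1}{t}\le(700k/t)^t.
\]
Take a multiset $J_2$ of $2D$ groups whose tensors span this space, and let $G=\sum_{i\in J_2}u_iu_i^T$. Suppose some group $j$ has $u_j^TG^{-1}u_j>2$. Adding it to $J_2$ multiplies $\det G$ by more than $3$. For the new $G$, the $2D+1$ numbers $u_i^TG^{-1}u_i$ sum to $D$, so one of them is below $1/2$. Removing that group multiplies $\det G$ by more than $1/2$. Each such exchange gains a factor $3/2$, so after polynomially many exchanges $u_j^TG^{-1}u_j\le2$ for all $j$. By Cauchy--Schwarz, for all $j$ and all $y\ge0$,
\[
\ip{v_j}{y}^{2t}=\ip{u_j}{y^{\otimes t}}^2\le2\sum_{i\in J_2}\ip{u_i}{y^{\otimes t}}^2\le4D\max_{i\in J_2}\ip{v_i}{y}^{2t}.
\]
Let $\beta=(4D)^{1/(2t)}\le53\sqrt{k/t}$ and $J=J_0\cup J_2$. Then for every query $C$,
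\begin{align*}
F(C)&\le L+\beta^{1/z}\big(F_{J_2}(C)+L\big)&&\text{(by \eqref{eq:move})}\\
&\le(64+65\beta^{1/z})F_J(C)\le129\beta^{1/z}F_J(C)&&\text{(by Theorem~\ref{thm:anchor}).}
\end{align*}

For the last statement put $\tau=53^2(129/\alpha)^{2z}k$. If $\tau>k$, then $\alpha$ is bounded by a constant and Theorem~\ref{thm:metric} applies. Otherwise $t=\lceil\tau\rceil$ gives distortion at most $\alpha$. The size is $O(k)$ if $\tau\le1$, and at most $8k+2(700\alpha^{2z})^{2\tau}$ if $\tau>1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{definition}[\textbf{separated system}]
An \emph{$\alpha$-separated system} of size $g$ consists of $g$ groups, queries $C_1,\dots,C_g$ and a number $R>0$ such that $\cost_j(C_j)\ge R$ for all $j$, and $\cost_i(C_j)<R/\alpha$ for all $i\ne j$.
\end{definition}

\begin{lemma}\label{lem:separated}
Consider an $\alpha$-separated system of size $g\ge2$, and let $n=\sum_j|X_j|$. Every $\alpha$-panel contains all $g$ groups. Any data structure that answers every query $C$ with a value in $[F(C)/\alpha,F(C)]$ uses at least $g-1$ bits on some subfamily of the groups. On some subfamily, every $\alpha$-coreset has size $\Omega(g/\log n)$.
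\end{lemma}

\begin{proof}
The first statement is immediate. For a nonempty subfamily, the answer to $C_j$ is at least $R/\alpha$ exactly when group $j$ is present. So the $2^g-1$ nonempty subfamilies need distinct encodings.

For coresets of size at most $p\le n$, there are at most $(n+1)^p$ ways to choose the points and their groups. Given this choice, the set of answers that are at least $R/\alpha$ is determined by at most $gp$ linear inequalities in at most $p$ weights. These have at most $(gp+1)^p$ truth patterns. Hence $2^g-1\le\big((n+1)(gp+1)\big)^p$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are $\alpha$-separated systems, with uniform weights and at most $k$ points per group, of the following sizes.
\begin{enumerate}[label=(\alph*)]
\item Size $(1/\eps)^{\Omega(kd)}$ in $\R^d$, for $\alpha=1+\eps$, $d\ge2$ and $\eps\le\eps_0(z)$.
\item Size $2^{\Omega(kd)}$ in $\R^d$, for each fixed $\alpha<\sqrt2$ and $d\ge d_0(\alpha,z)$.
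\item Any size in a graph metric, for $\alpha<3$.
\item Size at least $\max\big\{k,\ 2^{k/(14\alpha^{2z})},\ (\sqrt k/2)^{\sqrt k/(2\alpha^z)}\big\}$ on the real line, for $k\ge4$ and $\alpha\ge1$.
\end{enumerate}
\end{theorem}

By (b), a coreset of distortion below $\sqrt2$ needs size nearly linear in $\ell$ until $\ell$ is exponential in $kd$. By the last term in (d), a summary of size $\poly(k)$ has distortion $\Omega(k^{1/(2z)})$. Parts (a) and (b) combine the antipodal example for $1$-center (see \cite{AS15}) with a code. Part (d) uses set systems with small intersections, as in lower bounds for sketching valuations \cite{BDF12}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the Euclidean constructions different groups may share locations. A small perturbation, with a small decrease of $R$, makes them disjoint.

\emph{Parts (a) and (b).} Let $Q$ be a set of unit vectors in which distinct $u,u'$ satisfy $\|u+u'\|_2\le2\xi$, where $\xi<1$. Let $\theta\in(0,1)$. At most $2^k|Q|^{(1-\theta)k}$ words of $Q^k$ agree with a given word in more than $\theta k$ positions. So a greedy choice gives at least $(|Q|^\theta/2)^k$ words, any two of which agree in at most $\theta k$ positions.

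Fix points $o_1,\dots,o_k$ at mutual distance at least $10$. For each chosen word $u$, take the group $\{o_i+u_i:i\in[k]\}$ and the query $C_u=(o_i-u_i)_{i\in[k]}$. Then $\cost_u(C_u)=2$, and for $u'\ne u$,
\begin{equation}\label{eq:code}
\big(\cost_{u'}(C_u)/2\big)^z\le\theta+(1-\theta)\xi^z.
\end{equation}

For (a), let $\tau=\sqrt{24z\eps}$. The unit ball of $\R^{d-1}$ contains at least $\tau^{-(d-1)}$ points at mutual distance at least $\tau$. Lift them to the unit sphere of $\R^d$ to get $Q$. We may take $\xi=1-3z\eps$. With $\theta=1/2$, the right side of \eqref{eq:code} is at most $1-3z\eps/2<(1+\eps)^{-z}$.

For (b), let $Q$ be a maximal set of unit vectors with pairwise inner products at most $\kappa$. A spherical cap $\{u':\ip{u}{u'}>\kappa\}$ has measure at most $e^{-\kappa^2d/2}$, so $|Q|\ge e^{\kappa^2d/2}$. We may take $\xi=\sqrt{(1+\kappa)/2}$. For small constants $\kappa$ and $\theta$, the right side of \eqref{eq:code} is below $\alpha^{-z}$. In both cases $(|Q|^\theta/2)^k$ has the stated order.

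\emph{Part (c).} For $g\ge3$, take vertices $x_1,\dots,x_g,y_1,\dots,y_g$, and join $x_i$ to $y_j$ whenever $i\ne j$. Group $j$ is $\{x_j\}$, and $C_j$ has all its centers at $y_j$. Then $\dist(x_j,y_j)=3$ and $\dist(x_i,y_j)=1$ for $i\ne j$.

\emph{Part (d).} Put $\beta=\alpha^z$. Suppose $E_1,\dots,E_g$ are $r$-subsets of $[k]$ whose pairwise intersections have size less than $r/\beta$. Let $X_j=\{3i:i\in E_j\}$. Let $C_j$ have its $i$th center at $3i+1$ if $i\in E_j$, and at $3i$ otherwise. Then $\cost_{j'}(C_j)^z=|E_{j'}\cap E_j|/r$, so the system is $\alpha$-separated. We use three such families.

Singletons give $g=k$. If $k<7\beta$, this already exceeds the second term. Otherwise let $a=\lceil2e\beta\rceil\le7\beta$, $r=\lfloor k/a\rfloor\ge k/(14\beta)$ and $t=\lceil r/\beta\rceil$. The fraction of words in $[a]^r$ that agree with a given word in at least $t$ positions is at most $\binom rta^{-t}\le2^{-t}$. So there are $2^t\ge2^{k/(14\beta^2)}$ words with pairwise agreement at most $t-1<r/\beta$. Their graphs in $[r]\times[a]$ form the second family.

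Finally, choose a prime $p\in[\sqrt k/2,\sqrt k]$. The graphs of the polynomials of degree less than $\lceil p/\beta\rceil$ over $\mathbb F_p$ are $p$-subsets of a set of size $p^2\le k$. There are at least $p^{p/\beta}$ of them, and any two meet in fewer than $p/\beta$ points.
\end{proof}

\section{Socially Fair Linear Subspace Clustering}\label{sec:subspace}

Panels and separated systems are defined for subspace queries in the same way.

\begin{theorem}\label{thm:subspace}
The following hold for socially fair $(q,k,z)$ linear subspace clustering in $\R^d$.
\begin{enumerate}[label=(\alph*)]
\item For $q=1$, the panel bounds of Theorems~\ref{thm:euclid}, \ref{thm:metric} and~\ref{thm:tradeoff} hold. So does that of Theorem~\ref{thm:fixed}, with $d^2$ in place of $d$.
\item For $q=k=2$, $d=3$, every $\ell$ and every integer $\Gamma>\alpha$, there is an $\alpha$-separated system of size $\ell$ with integer coordinates in $[0,\Gamma^\ell]$.
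\item Fix $k$, $d$ and $\eps$, and let $\Delta\ge3$. If every group is a uniformly weighted subset of $\{-\Delta,\dots,\Delta\}^d$, there is a $(1+\eps)$-panel of size $(\log\Delta)^{O(1)}$.
\end{enumerate}
\end{theorem}

Part (b) is a linear version of an example of Har-Peled \cite{Har04}. For part (c) we encode each group by a point of a product space and use the following theorem. A slab is a set $\{y:|\ip{u}{y}-\tau|\le r\}$, and its $\eps$-expansion replaces $r$ by $(1+\eps)r$.

\begin{theorem}[Edwards and Varadarajan \cite{EV05}]\label{thm:ev}
Fix $D$ and $K$. Every $P\subseteq\{-\Delta,\dots,\Delta\}^D$ has a subset $P'$ of size polynomial in $(\log\Delta)/\eps$ such that, whenever $K$ slabs cover $P'$, their $\eps$-expansions cover $P$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
\emph{Part (a).} For $x\ne0$ let $\varphi(x)=xx^T/(\sqrt2\|x\|_2^2)\in\R^{d^2}$. The distance from $x$ to the line spanned by $u$ equals $\|x\|_2\,\|\varphi(x)-\varphi(u)\|_2$. So a panel for the center-based instance with points $\varphi(x)$ and weights $w_j(x)\|x\|_2^z$ is a panel for the given instance.

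\emph{Part (b).} Let group $j$ be the single point $x_j=(\Gamma^j,\Gamma^{\ell+1-j},0)$. The $j$th query consists of two planes with unit normals of the form $(\Gamma^{-j},0,*)$ and $(0,\Gamma^{j-\ell-1},*)$. The distances from $x_i$ to these planes are $\Gamma^{i-j}$ and $\Gamma^{j-i}$, so group $i$ has cost $\Gamma^{-|i-j|}$.

\emph{Part (c).} Assume $\eps\le1/10$. Consider a pair $(j,V)$ of a group and a query with $\cost_j(V)>0$. Put $r(x)=\dist(x,V)/\cost_j(V)$, so that $\nu(x)=w_j(x)r(x)^z$ is a probability distribution on $X_j$. Since the weights are uniform, $r(x)\le(2\Delta+1)^d$ on $X_j$, and the points with $r(x)<\eps$ have $\nu$-mass at most $\eps$.

The sets $\{x:\dist(x,V^*)<\theta r(x)\}$, over all queries $V^*$ and all $\theta>0$, are semialgebraic of bounded complexity. So they have bounded VC dimension. By the $\eps$-net theorem \cite{HW87}, there are points $x_1,\dots,x_p\in X_j\cap\{r\ge\eps\}$ that hit each such set whose intersection with $\{r\ge\eps\}$ has $\nu$-mass more than $\eps$. Here $p$ depends only on $k$, $d$ and $\eps$, and repetitions are allowed. Therefore
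\begin{equation}\label{eq:net}
\dist(x_a,V^*)\ge\theta r(x_a)\ \ \forall a\in[p]\quad\Longrightarrow\quad\cost_j(V^*)\ge(1-2\eps)\theta.
\end{equation}
Call $(x_1,\dots,x_p)\in\mathbb Z^{dp}$ the \emph{tuple} of the pair. Its \emph{type} is $(\rho_1,\dots,\rho_p)$, where $\rho_a$ is $r(x_a)$ rounded down to a power of $1+\eps$. There are $(\log\Delta)^{O(1)}$ types.

For each type, apply Theorem~\ref{thm:ev} with $K=kp$ to the set $P$ of tuples of pairs of that type. For each tuple in $P'$, choose one pair with that tuple and type, and put its group into the panel.

Now let $V$ be a query with $R=F(V)>0$, attained by group $j$. Let $(x_a)$ and $(\rho_a)$ be the tuple and type of $(j,V)$. For $a\in[p]$ and $i\in[k]$, choose a unit vector $u_{ai}\perp V_i$ with $\ip{u_{ai}}{x_a}=\dist(x_a,V_i)\ge\rho_aR$. Consider the $kp$ slabs
\[
\big\{(y_1,\dots,y_p):\ |\ip{u_{ai}}{y_a}|\le\rho_aR/(1+2\eps)\big\}.
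\]
Their $\eps$-expansions miss $(x_a)$. So some tuple $(x'_a)$ in the set $P'$ of this type lies outside all of the slabs. Let $(j',V')$ be its chosen pair and $r'$ the function of that pair. For every $a$,
\[
\dist(x'_a,V)\ge\min_i|\ip{u_{ai}}{x'_a}|>\frac{\rho_aR}{1+2\eps}\ge\frac{R}{(1+\eps)(1+2\eps)}\,r'(x'_a).
\]
Applying \eqref{eq:net} to the pair $(j',V')$ with $V^*=V$ gives $\cost_{j'}(V)\ge(1-O(\eps))R$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Conclusion}

A socially fair instance can be summarized by a number of groups that is independent of $\ell$. The best possible distortion of such a summary approaches $1$ in fixed dimension, $\sqrt2$ in Euclidean spaces and $3$ in general metrics. At size polynomial in $k$ it is $\Theta(k^{1/(2z)})$. Two logarithmic gaps remain in the exponents: a factor $\log k$ for Euclidean distortions between $\sqrt2$ and $3$, and a factor $\log\alpha$ in the trade-off of Theorem~\ref{thm:tradeoff}. We have not settled the distortions $\sqrt2$ and $3$ themselves. It is also open whether Theorem~\ref{thm:subspace}(c) has a dimension-free version with distortion $\sqrt2+\eps$.

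\end{document}
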